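\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cF}{\mathcal{F}}

\title{Stability and Delay of Scheduled Multi-access Communication with Fixed Message Alphabets and Feedback: Exact Heavy-Traffic Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly arriving messages are scheduled over a Gaussian multi-access channel with quasi-static flat fading and a noiseless common feedback link. We optimize over all schedulers, codes and decoders. There are finitely many message classes, each with a fixed alphabet (one bit suffices) and a fixed limit on its mean power in a slot. Transmitters know their channel gains, and arrivals are announced to the receiver. The message error probability must be at most $R^{-2}$, where $R$ is the load in nats per slot. For feedback rate $rR$, $0<r\le\infty$, we prove that (1) with at most $\K$ simultaneous transmissions, the stability threshold is $\ln(\gamma(r)\K\ln\K)+o(1)$ as $\K\to\infty$, where $\gamma(r)$ is explicit and equals the load-weighted mean SNR for $r\ge1$; (2) with no limit on simultaneous transmissions, the normalized region of achievable class backlogs has an explicit limit as $R\to\infty$, and the least mean backlog is $(1+o(1))e^R/(\gamma(r)R)$; and (3) for equal powers and $r\ge1$, the threshold is within $o(1)$ nats of the $\K$-user feedback sum capacity, without any growth of the message alphabets.
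\end{abstract}

\section{Introduction}
Capacity theorems for multi-access channels concern long messages held by a fixed set of transmitters. In a network, short messages arrive at random at a large population. How much of this traffic a noisy channel can carry, and with what delay, is a question raised in~\cite{Gal,EH}. Telatar and Gallager~\cite{TG} gave a model for it, and Sayee and Mukherji~\cite{SM} added scheduling and fading. Both papers analyze one coding scheme. Here we find the heavy-traffic limits of the model over all schemes.

We begin by recalling the model. Each message has its own transmitter, announces its arrival, is assigned a random codebook, and is sent at a fixed power until the receiver releases it. A noiseless feedback link is available. In~\cite{SM} at most $\K$ messages transmit in a slot, and messages fall into classes according to service requirement and received power. Each message is decoded with the others treated as noise. For non-idling policies and $\K\to\infty$, the stability threshold is then below one nat per slot, whatever the powers. The capacity interpretations in~\cite{SM}, and in its sequel on joint decoding~\cite{SM2}, require the alphabets to grow without bound. Delay with joint decoding is treated as a job-scheduling problem in~\cite{RTT}.

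Feedback can also make the signals of different transmitters add coherently. For long messages and perfect output feedback, Ozarow~\cite{Oz} found the two-user capacity region. For $\K$ users of equal SNR $\Gamma$, Kramer's code~\cite{Kr} and the converse of Sula, Gastpar and Kramer~\cite{SGK} give the sum capacity, which is $\ln(\Gamma\K\ln\K)+o(1)$; see~\cite{Kr2}. These are the results closest to ours. Their codes refine a message point through many steps, and approach capacity as the alphabets grow. Fixed payloads with many users and no feedback are studied in~\cite{Pol,KP}. For a single user and unlimited bandwidth, feedback is known to remove the penalty of a one-bit payload~\cite{PPV}. Achievable rates for two users with rate-limited feedback are given in~\cite{SS}. We know of no matching bounds for many users with coherent feedback when the alphabets are fixed or the feedback rate is limited.

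Our results are as follows. Let class $j$ have SNR $\Gamma_j$ and carry a share $w_j$ of the load $R$. For feedback rate $rR$, put
\begin{equation}\label{eq:defs}
\begin{gathered}
\mathcal{A}_r=\Big\{f:\ 0\le f_j\le w_j,\ \sum_j f_j\le r\Big\},\\
\Psi_r(\beta)=\max_{f\in\mathcal{A}_r}\sum_j\sqrt{\Gamma_j\beta_jf_j},\qquad
\gamma(r)=\max_{f\in\mathcal{A}_r}\sum_j\Gamma_jf_j .
\end{gathered}
\end{equation}
Fix the alphabets and require error probability at most $R^{-2}$. As $R\to\infty$, mean class backlogs of at most $(\beta_j+o(1))e^R/R$ are achievable if and only if $\Psi_r(\beta)\ge1$. The stability threshold is $\ln(\gamma(r)\K\ln\K)+o(1)$. For a single class with alphabet size $M$, which is the setting of~\cite{TG}, the least mean delay is
\[
(1+o(1))\,\frac{\ln M}{\Gamma\min(1,r)}\,\frac{e^R}{R^2}\quad\text{slots}.
\]
Thus, to first order, the power gain from feedback equals the feedback rate in nats per slot until that rate reaches the load, and then stops growing. Messages of one bit obtain all of this gain.

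These results are asymptotic, and we make no claim that the scheme is efficient at moderate loads. It needs exact knowledge of the channel gains, including phases. Power is averaged over the random code, as in~\cite{TG,SM}. The outer bound holds at every load and for fixed error probabilities, but we prove it tight only in the regime just described.

Section~\ref{sec:model} defines the model. Section~\ref{sec:inner} constructs the policies that give the inner bound. Section~\ref{sec:outer} proves an outer bound for all policies and shows that the two bounds meet.

\section{Modeling and Analysis}\label{sec:model}
There are $J$ classes. A class-$j$ message $m$ has a value $W_m$ uniform on $[M_j]$, where $[M]=\{0,\dots,M-1\}$ and $M_j\ge2$. Values are independent. The class has SNR $\Gamma_j>0$ and load share $w_j>0$, with $\sum_jw_j=1$. All of these parameters stay fixed. The vectors of arrival counts are i.i.d.\ over slots. The class-$j$ count has mean $\lambda_j=w_jR/\ln M_j$ and second moment $O(R^2)$ as $R\to\infty$. Poisson arrivals are an example.

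The output in slot $t$ is
\[
Y(t)=\sum_mX_m(t)+Z(t),
\]
where the $Z(t)$ are independent circular complex Gaussians of unit variance. Here $X_m(t)$ is the signal of $m$ as received. Its channel gain is constant and is told to the transmitter on admission, so the transmitter controls $X_m(t)$.

Let $U$ consist of the arrival sequence and of randomness shared by all terminals, including the codebooks. It is independent of the message values and the noise. Private randomness can be regarded as a part of $U$ that the other terminals ignore. As in~\cite{TG,SM}, signalling that depends only on arrivals is not charged. Our outer bound allows all of $U$ to be known in advance, while our policies use arrivals causally.

A \emph{policy} operates as follows. After slot $t$ the receiver broadcasts a function of $(U,Y(1),\dots,Y(t))$, with values in an alphabet of predetermined size $O_t$. The \emph{feedback rate} is $R_f=\limsup_n n^{-1}\sum_{t\le n}\ln O_t$, and $R_f=\infty$ allows any feedback. The messages scheduled in a slot are chosen from those present, as a function of $U$ and earlier feedback. The signal $X_m(t)$ is a function of these data and $W_m$, and is zero if $m$ is not scheduled. For $m$ of class $j$ and every slot $t$ we require
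\begin{equation}\label{eq:power}
\E\big[|X_m(t)|^2\mid\text{arrivals}\big]\le\Gamma_j\Pr(m\text{ is scheduled in slot }t\mid\text{arrivals}).
\end{equation}
A message is present until the receiver releases it with an estimate of $W_m$.

Let $N_j$ and $K_j\le N_j$ be the limits superior of the time-averaged expected numbers of class-$j$ messages present and scheduled, respectively. The mean delay is $N_j/\lambda_j$, as in Little's formula. Let $e_j(n)$ be the expected number of class-$j$ messages that arrive in the first $n$ slots and have not been released with a correct estimate by the end of slot $n$. The error probability is $\varepsilon_j=\limsup_n e_j(n)/(n\lambda_j)$. In particular, discarded messages count as errors. A policy is \emph{reliable} if all $\varepsilon_j\le R^{-2}$, and \emph{stable} if all $N_j$ are finite.

Fix $0<r\le\infty$. The \emph{stability threshold} $R^*(\K,r)$ is the supremum of the loads $R$ for which some reliable stable policy with $R_f\le rR$ never schedules more than $\K$ messages in a slot. The \emph{heavy-traffic region} $\mathcal{R}(r)$ is the set of $\beta\in[0,\infty)^J$ for which there are reliable policies with $R_f\le rR$, one for each large $R$, such that $\limsup_{R\to\infty}Re^{-R}N_j\le\beta_j$ for all $j$.

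\section{Stability for Pipelined Policies}\label{sec:inner}
The policies of this section make the transmitted signals add up to an integer. A large group of messages is first sent in the low-order digits, masked by a function of a short \emph{key} that consists of other messages. Once the sums are fed back, every masked message is a publicly known function of the key. The group can then send the key coherently in the high-order digits, which account for almost all the energy. The receiver learns the key and removes the masks. Since the key is itself payload, masking wastes no rate.

Using feedback to prepare later cooperation goes back to~\cite{CL,Oz}, and using the channel to add is the theme of~\cite{NG}. We need four lemmas. The first two are standard arguments for coding modulo a lattice and for shaping; compare~\cite{FTC}. The fourth uses the drift of a conditioned Brownian motion and its entropy identity~\cite{Fo}; compare also the one-bit scheme of~\cite{PPV}.

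\begin{lemma}\label{lem:adder}
Let $0<\delta<1$ and $\Delta>4\sqrt{n}$. Consider messages whose alphabets have total logarithmic size at most $n(\ln\Delta-\frac12\ln2\pi e-\delta/2)$. Give them independent codebooks, with codewords i.i.d.\ uniform on $[0,\Delta)^n$, and let $S$ be the sum of the codewords sent. Let $Z\sim N(0,I_n)$. Outside an event of probability at most $2e^{-cn}$, a single decoder recovers the messages and $z$ from $S+\Delta z+Z$ for every $z\in\mathbb{Z}^n$. Here $c>0$ depends only on $\delta$.
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $M\ge2$, $0<\delta<1$ and $\sigma\ge2/\delta$. For all large $q$ there are positive integers $b$ and $\nu\le q\sigma^2$, and an injection $\theta:[M]^b\to\{z\in\mathbb{Z}^q:|z|^2=\nu\}$, with
\[
b\ln M\ge q\big(\ln(\sigma\sqrt{2\pi e})-\delta\big).
\]
\end{lemma}

Let $\mathcal{U}$ be a finite set with at least two elements, and put $\chi(w)=1_{\{w=0\}}-1/M$. Call maps $h_1,\dots,h_k:\mathcal{U}\to[M]$ \emph{good} if the matrix
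\[
\Sigma(u,u')=\frac1k\sum_i\chi(h_i(u))\chi(h_i(u'))
\]
has smallest eigenvalue at least $(M-1)/(2M^2)$.

\begin{lemma}\label{lem:amp}
There are $C,c>0$, depending only on $M$ and $|\mathcal{U}|$, with the following properties.
\begin{itemize}
\item[(a)] If the maps are good, every $y:\mathcal{U}\to\mathbb{R}$ can be written as $y(u)=\sum_i\omega_i\chi(h_i(u))$ with $\max_i|\omega_i|\le C\|y\|_\infty/k$.
\item[(b)] Suppose that the maps are random, and that for all $u\ne u'$ the $2k$ values $h_i(u),h_i(u')$ are independent and uniform. Then the maps are good with probability at least $1-Ce^{-ck}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:drift}
Let $M\ge2$ and $0<\delta<1$. There is an $L$ such that, for all large $p$, there are a measurable map $F:\mathbb{R}^p\to[L]$ and bounded measurable functions $\psi_1,\dots,\psi_p$ with the following property. Let $\xi=(\xi_1,\dots,\xi_p)$ be standard Gaussian, and let $h:[L]\to[M]$ be an independent uniformly random map. Then $\psi_t=\psi_t(h(F(\xi)),h,\xi_1,\dots,\xi_{t-1})$ satisfies
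\[
\E\psi_t^2\le1,\qquad \E[\xi_t\psi_t]=\mu:=\sqrt{2(1-\delta)(\ln M)/p}\qquad(1\le t\le p).
\]
\end{lemma}

\begin{theorem}\label{th:inner}
Let $0<r\le\infty$ and $\beta\in(0,\infty)^J$, with $\Psi_r(\beta)>1$. For all large $R$ there is a policy with $R_f\le\min(1,r)R$ such that, for every $j$,
\begin{itemize}
\item[(a)] $N_j\le\beta_je^R/R$, and no slot has more than $\beta_je^R/R$ scheduled class-$j$ messages, and
\item[(b)] $\varepsilon_j\le\exp(-R^{1/4})$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:adder}]
The decoder looks for the unique message tuple whose codeword sum, subtracted from the output, leaves a point within $\sqrt{n(1+\delta/2)}$ of $\Delta\mathbb{Z}^n$. This test does not depend on $z$. The true tuple fails it only if $|Z|^2>n(1+\delta/2)$, which has exponentially small probability. For a wrong tuple the remainder is uniform modulo $\Delta\mathbb{Z}^n$, so it passes with probability at most $(2\pi e(1+\delta/2))^{n/2}\Delta^{-n}$. The union bound over wrong tuples is at most $e^{-n\delta/4}$. Outside these events $|Z|<\Delta/2$, so rounding gives $z$.
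\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
The unit cubes centred at integer points of norm at most $\sigma\sqrt q$ cover the ball of radius $(\sigma-\frac12)\sqrt q$. Hence there are at least $((\sigma-\frac12)\sqrt{2\pi e})^qe^{-o(q)}$ such points. They lie on at most $q\sigma^2+1$ spheres. Take the sphere that holds the most, and use $\ln(1-1/(2\sigma))\ge-\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
For (a), take $\omega_i=k^{-1}\sum_{u'}\chi(h_i(u'))(\Sigma^{-1}y)(u')$. For (b), note that $\E\Sigma=(M-1)M^{-2}I$. By Hoeffding's inequality, with the stated probability every entry of $\Sigma$ is within $(M-1)/(2M^2|\mathcal{U}|)$ of its mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\mathsf{B}$ be a standard Brownian motion independent of $h$. Cut the line into $L$ intervals of equal Gaussian measure, let $F$ be the index of the interval containing $\mathsf{B}_1$, and put $W=h(F)$. Bounding divergence by the $\chi^2$ distance gives $H(W|h)\ge\ln M-(M-1)/L$. Choose $L$ so that this exceeds $(1-\delta/3)\ln M$.

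For $s<1$ and $w$ in the range of $h$, let $P_w(s,x)=\Pr(W=w\mid h,\mathsf{B}_s=x)>0$. Define
\[
\iota(s)=\E\sum_w\frac{(\partial_xP_w)^2}{P_w}(s,\mathsf{B}_s).
\]
Each summand is at most $1/(1-s)$ by the Cauchy--Schwarz inequality, so $\iota$ is continuous on $[0,1)$. It is positive, because with positive probability some event $\{W=w\}$ corresponds to a half-line. Since $P_w$ solves the backward heat equation, $\frac{d}{ds}H(W|h,\mathsf{B}_s)=-\iota(s)/2$. This entropy tends to $0$ as $s\to1$, by martingale convergence. Hence $\int_0^1\iota=2H(W|h)$, and for some $s^*<1$ we have
\[
\bar\iota:=\int_0^{s^*}\iota\ge2(1-\delta/2)\ln M.
\]

Choose $0=s_0<\dots<s_p=s^*$ so that $\iota$ has the same integral over each subinterval. As $\iota$ is continuous and positive on $[0,s^*]$, we have $(s_t-s_{t-1})\iota(s_{t-1})=(1+o(1))\bar\iota/p$ uniformly in $t$. For large $p$ all these products exceed $\mu^2$. Now reset $s_p=1$, which only increases the last product. Put
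\[
\xi_t=\frac{\mathsf{B}_{s_t}-\mathsf{B}_{s_{t-1}}}{\sqrt{s_t-s_{t-1}}},\qquad
\psi_t=\frac{\partial_x\ln P_W(s_{t-1},\mathsf{B}_{s_{t-1}})}{\sqrt{\iota(s_{t-1})}} .
\]
Then $F$ is a function of $\xi$, and $\E\psi_t^2=1$. Gaussian integration by parts gives
\[
\E[\xi_t1_{\{W=w\}}\mid h,\xi_1,\dots,\xi_{t-1}]=\sqrt{s_t-s_{t-1}}\;\partial_xP_w(s_{t-1},\mathsf{B}_{s_{t-1}}).
\]
Therefore $\E[\xi_t\psi_t]=\sqrt{(s_t-s_{t-1})\iota(s_{t-1})}>\mu$. Truncate $\psi_t$ at a level high enough to keep this strict inequality, and then scale it down to get equality.
\end{proof}

The rest of the section proves Theorem~\ref{th:inner}.

\paragraph{Constants.}
The following choices are made in order, and none depends on $R$.
\begin{enumerate}
\item Choose $f\in\mathcal{A}_r$ with all $f_j>0$ and $\Psi:=\sum_j\sqrt{\Gamma_j\beta_jf_j}>1$. Choose $0<\delta<1/4$ with
\begin{equation}\label{eq:delta}
\vartheta:=\frac{(1+\delta)e^{2\delta}}{(1-\delta)(1-2\delta)\Psi}<1.
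\end{equation}
\item For $\tau>0$ put $p_j=\lfloor(\tau^{-1}\beta_j\ln M_j-4)/f_j\rfloor$. Take $\tau$ so small that Lemma~\ref{lem:drift} applies to every $(M_j,p_j)$ and $p_j\tau f_j\ge(1-\delta)\beta_j\ln M_j$. Write $\mu_j$ for the resulting $\mu$, and let $C_0$ bound all the $|\psi_t|$.
\item Choose $\sigma\ge2/\delta$ large enough for \eqref{eq:digit} below.
\item Choose integers $q_j\ge C_0^2/\delta$ so large that Lemma~\ref{lem:sphere} applies, giving $b_j$ and $\nu_j$. Choose their ratios so that, with $\kappa=\sum_jp_jq_j$,
\begin{equation}\label{eq:share}
(p_jq_j/\kappa)^2\le(1+\delta)\Gamma_j\beta_jf_j/\Psi^2 .
\end{equation}
This is possible because the numbers $\sqrt{\Gamma_j\beta_jf_j}/\Psi$ sum to one.
\end{enumerate}
Asymptotic notation now refers to $R\to\infty$. Put
\[
\ell=\lceil R^{1/4}\rceil,\qquad \Lambda_j=\frac{f_jR}{2\ln M_j}\le\frac{\lambda_j}2,\qquad n_0=2\kappa\lceil R\rceil,
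\]
and let $T$ be the largest multiple of $n_0$ not exceeding $\tau e^R/R^2$.

\paragraph{Rounds and scheduling.}
Time is divided into \emph{rounds} of $T$ slots. In a round, a transmitter forms real numbers $x_1,\dots,x_{2T}$ and sends
\[
X(t)=\frac1{\sqrt{2T}}\sum_{k=1}^T\epsilon_k\,(x_{2k-1}+\mathrm{i}x_{2k})\,e^{2\pi\mathrm{i}kt/T},
\]
where the $\epsilon_k$ are fresh independent fair signs, common to all terminals. By inverting the transform the receiver obtains $2T$ real \emph{uses}, each giving the sum of the inputs plus independent $N(0,1)$ noise. In each slot $\E|X(t)|^2=\E\sum_kx_k^2/(2T)$. So \eqref{eq:power} holds if every class-$j$ message has expected \emph{energy} $\E\sum_kx_k^2\le2\Gamma_jT$ in every round.

The uses are divided into $2T/n_0$ \emph{lanes} of $n_0$ uses, which operate separately. The messages of each class that arrive during a round are dealt evenly to the lanes, and start in the next round. Call these arrivals \emph{regular} if each class count is within $2T/n_0$ of $\lambda_jT$. The number of class-$j$ messages dealt to each lane is then within $2$ of $\lambda_jn_0/2$.

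To stop errors from propagating, the system restarts after each \emph{session} of $Q=\lceil e^{2\ell}\rceil$ rounds, and discards the messages still in service. If the arrivals about to start are irregular, the rest of the session is abandoned and its messages are discarded. Below we condition on the arrivals and consider the rounds before any abandonment.

Each lane is divided into \emph{tracks} of $\kappa$ uses. In every round, each track starts a new \emph{batch} of messages, whose composition is given next. New messages not needed for a batch are called \emph{plain}. All random tables and vectors below are public and are drawn independently.

\paragraph{Composition of a batch.}
A class-$j$ \emph{field of length $k$} consists of $k+\ell$ messages, read as the base-$M_j$ digits of an integer $N$. The $k$ low-order messages are its \emph{members}. Its \emph{value} is $V=N+s$, where the \emph{mask} $s$ is an integer in $[0,b^*M_j^k)$ and $b^*=\max_jp_jb_j$. Thus $V$ is less than $M_j^{k+\ell}+b^*M_j^k$, which we call the \emph{range} of the field.

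For each $j$, a batch has a \emph{key} $u$ of $p_jb_j$ class-$j$ messages. Let $\theta_t(u)\in\mathbb{Z}^{q_j}$, $1\le t\le p_j$, be the image of the $t$th group of $b_j$ of these under the map of Lemma~\ref{lem:sphere}. In addition, for each of the $\kappa$ uses of its track, the batch has
\begin{itemize}
\item[(i)] class-1 messages $v_1,\dots,v_\ell$, called \emph{middle digits}, and for each $v_i$ a class-1 field of length $\lceil\delta\Lambda_1/(2i^2)\rceil$, called its \emph{amplifier};
\item[(ii)] for each $j$, a class-$j$ field of length $\lceil R^{7/8}\rceil$, called an amplifier of the class-$j$ key;
\item[(iii)] for each $j$, $G_j=\lfloor(1-2\delta)\Lambda_j/(\ell^2+\ell)\rfloor$ class-$j$ fields of length $\ell^2$, whose members are called \emph{followers}.
\end{itemize}
Only one amplifier of each key will be used; the others give all uses the same format. Every amplifier has length $\Omega(\sqrt R)$, and $G_j=\Theta(\sqrt R)$. The number of class-$j$ followers in a batch is
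\[
n_j=\kappa G_j\ell^2=(1-2\delta-o(1))\kappa\Lambda_j.
\]
Since $\sum_i1/(2i^2)<1$, a batch has at most $(1-\delta)\kappa\Lambda_j$ class-$j$ messages for large $R$. So regular arrivals fill all batches.

\paragraph{The integers.}
Let $B_0$ be the product of the ranges of the fields of one use, and put
\begin{equation}\label{eq:scale}
B=M_1^\ell B_0,\qquad \Delta=e^{R/2+2\delta}/(\sigma B).
\end{equation}
Inputs of messages in batches are stated in units of $\Delta$. In each use they are designed to add up to an integer
\begin{equation}\label{eq:z}
z=B\theta+\sum_{i=1}^\ell BM_1^{-i}v_i+z_0 .
\end{equation}
Here $\theta$ is a coordinate of some $\theta_t(u)$, and $z_0\in[0,B_0)$ lists the field values in mixed radix. All these parts can be read from $z$. They belong to batches of different ages, and parts whose batch would have started before the session are zero. To contribute a number to a field, a transmitter sends that number times the place value of the field. Such an input is less than $B_0$.

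A use has $O(\sqrt R)$ fields, and the logarithm of each range exceeds the nats in that field by at most $b^*2^{-\ell}$. So $\ln B$ is within $o(1)$ of the number of nats in (i)--(iii) for one use. In particular,
\begin{equation}\label{eq:B}
\ln B\le\tfrac12(1-\delta)R\sum_jf_j+o(1),
\end{equation}
and $\Delta\ge e^{\delta R/2-O(1)}>4\sqrt{n_0}$.

A lane receives at most $n_0R/2+O(1)$ nats per round. Its new batches take at least $n_0(\ln B+\ln(\sigma\sqrt{2\pi e})-\delta-o(1))$ nats, by Lemma~\ref{lem:sphere}. By \eqref{eq:scale}, its plain messages therefore hold at most $n_0(\ln\Delta-\frac12\ln2\pi e-\delta+o(1))$ nats. They are sent in their first round by the code of Lemma~\ref{lem:adder}, and are then released. The same decoder recovers the integers $z$.

After each round the receiver broadcasts the decoded integers, clipped to the range $|z|=O(B)$ that \eqref{eq:z} allows. By \eqref{eq:B}, $R_f\le2\ln B+O(1)\le\min(1,r)R$.

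We now give the steps of a batch. We first analyze the \emph{ideal system}, in which the receiver always obtains and broadcasts the intended integers.

\paragraph{First round: preparing the amplifiers.}
Consider an amplifier of length $k$ and alphabet size $M$, and let $u=(u_1,\dots,u_b)$ be its key or its middle digit ($b=1$). Each $u_a$ has a table $s_a(\cdot)$ with entries i.i.d.\ uniform on $[M^k]$. Its transmitter contributes $s_a(u_a)$ to the field, and the messages of the field contribute their digits of $N$. The value $V=N+\sum_as_a(u_a)$ becomes public.

For every candidate $u'$, let $h_i(u')$ be the $i$th digit of $V-\sum_as_a(u'_a)$ modulo $M^k$. These maps are public, and the message of member $i$ equals $h_i(u)$. Modulo $M^k$, the value $V$ is uniform and independent of the tables, and the difference of the masks of two distinct candidates is uniform. So Lemma~\ref{lem:amp}(b) applies.

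If the maps are good, the amplifier can \emph{send} $y(u)$ for any public function $y$: member $i$ applies $\chi$ to its own message and multiplies by $\omega_i$. Its input is at most $C\|y\|_\infty/k$ in magnitude. If the maps are not good, the amplifier stays silent.

\paragraph{Second round: middle digits and followers.}
The amplifier of $v_i$ sends $BM_1^{-i}v_i$. The receiver reads $v_i$, and then unmasks that amplifier.

Fix a class $j$ with key $u$, and number its follower fields $d=1,\dots,\kappa G_j$. Field $d$ has standard Gaussian vectors $a_{d,1},\dots,a_{d,p_j}\in\mathbb{R}^{q_j}$, and a table $s_d:[L]\to[M_j^{\ell^2}]$ with i.i.d.\ uniform entries. For a candidate key $u'$ put
\[
\xi_{d,t}(u')=\langle a_{d,t},\theta_t(u')\rangle/\sqrt{\nu_j},\qquad
F_d(u')=F\big(\xi_{d,1}(u'),\dots,\xi_{d,p_j}(u')\big).
\]
For fixed $u'$ the $\xi_{d,t}(u')$ are independent standard Gaussians. The mask of field $d$ is $s_d(F_d(u))$. In each use, the sum of the class-$j$ masks times their place values is a public function of $u$ bounded by $B_0$, and the key amplifier sends it. The messages of each field contribute their digits, so the values $V_d$ become public.

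For $l\in[L]$, let $h_{d,i}(l)$ be the $i$th digit of $V_d-s_d(l)$ modulo $M_j^{\ell^2}$. The message of follower $(d,i)$ equals $h_{d,i}(F_d(u))$. The residues of the $V_d$ are independent and uniform given the key, the vectors and the tables. It follows that the $h_{d,i}$ are independent uniformly random maps, independent of the key and of the vectors $a_{d,t}$.

\paragraph{Later rounds: sending the key.}
Partition the $\kappa$ uses of a track into groups $(j,t)$, $1\le t\le p_j$, of size $q_j$. In its round $t+2$, a batch places $B\theta_t(u)$ on group $(j,t)$. Thus in a given round each group serves one batch. Define
\[
X_{d,i,t}(u')=\alpha_j\,a_{d,t}\,\psi_t\big(h_{d,i}(F_d(u')),h_{d,i},\xi_{d,1}(u'),\dots,\xi_{d,t-1}(u')\big),
\qquad\alpha_j=\frac{B\sqrt{\nu_j}}{n_j\mu_j}.
\]
Follower $(d,i)$ sends the vector $X_{d,i,t}(u)$. It can do so because the first argument is its own message, and $\theta_1(u),\dots,\theta_{t-1}(u)$ have been fed back.

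For fixed $u'$ write $a_{d,t}=\xi_{d,t}(u')\theta_t(u')/\sqrt{\nu_j}+a^\perp$. The vector $a^\perp$ is centred and independent of all the arguments of $\psi_t$. Lemma~\ref{lem:drift} therefore gives
\begin{equation}\label{eq:moments}
\E X_{d,i,t}(u')=\frac{B\theta_t(u')}{n_j},\qquad
\E|X_{d,i,t}(u')|^2\le\alpha_j^2(q_j-1+C_0^2)\le(1+\delta)\alpha_j^2q_j .
\end{equation}
The second bound also holds for the true key, which is independent of the maps and vectors.

The discrepancy $y_t(u')=B\theta_t(u')-\sum_{d,i}X_{d,i,t}(u')$ is a public function of $u'$. The key amplifier sends $y_t(u)$, coordinate by coordinate, so the total is exactly $B\theta_t(u)$. For fixed $u'$, the discrepancy is a sum of $\kappa G_j$ independent centred vectors, one for each field. By \eqref{eq:moments}, each has second moment $O(B^2/G_j^2)$. The number of candidates does not depend on $R$, so
\begin{equation}\label{eq:disc}
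\E\max_{u'}|y_t(u')|^2=O(B^2/\sqrt R).
\end{equation}
After round $p_j+2$ the receiver knows the key. It removes the masks and releases all class-$j$ messages of the batch.

\paragraph{Energy in the ideal system.}
In a round, a message performs at most one of the following four tasks. Recall that $\Delta^2B^2=e^{R+4\delta}/\sigma^2$ and $T=(1-o(1))\tau e^R/R^2$.
\begin{enumerate}
\item Sending a plain codeword, a contribution to a field, or a share of a mask costs $O(n_0\Delta^2+\Delta^2B_0^2)=O(Re^R4^{-\ell})=o(T)$.
\item A member of the amplifier of $v_i$ has a single input, of size at most $2CBM_1^{1-i}i^2/(\delta\Lambda_1)\le C_1B/R$. Here $C_1$ depends only on $M_1$, $f_1$ and $\delta$. Its energy is below $2\Gamma_1T$ provided that
\begin{equation}\label{eq:digit}
C_1^2e^{4\delta}/\sigma^2\le\Gamma_1\tau .
\end{equation}
\item By \eqref{eq:disc}, sending a share of a discrepancy has expected cost $O(\Delta^2B^2R^{-1/2}R^{-7/4})=o(T)$.
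\item By \eqref{eq:moments} and $\nu_j\le q_j\sigma^2$, a follower sending $X_{d,i,t}(u)$ has expected energy at most
\[
\frac{(1+\delta)e^{R+4\delta}q_j^2}{n_j^2\mu_j^2}
=\frac{(1+\delta)e^{4\delta}(1+o(1))}{(1-\delta)(1-2\delta)^2}
\Big(\frac{p_jq_j}{\kappa}\Big)^2\frac{2e^R\ln M_j}{p_jf_j^2R^2}
\le(\vartheta^2+o(1))\,2\Gamma_jT .
\]
The last step uses \eqref{eq:share} and $p_j\tau f_j\ge(1-\delta)\beta_j\ln M_j$.
\end{enumerate}
By \eqref{eq:delta}, every case meets its budget with a slack of order $T$.

\paragraph{Errors and backlog in the actual system.}
By induction on the rounds, a lane agrees with the ideal system throughout a session unless some ideal amplifier is not good or some exceptional event of Lemma~\ref{lem:adder} occurs. This has probability at most $QR^{O(1)}e^{-\Omega(\sqrt R)}=e^{-\Omega(\sqrt R)}$.

Whatever is fed back, every input of a message in a batch is $O(B(1+\max_{d,t}|a_{d,t}|))$, where the maximum is over its batch. This is because the $\psi_t$ are bounded and amplifiers transmit only when their computed maps are good. So its energy in a round has $L^2$ norm $O(R^3T)$. By the Cauchy--Schwarz inequality, disagreement adds $o(T)$ to its expected energy. Hence \eqref{eq:power} holds in the actual system.

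By Chebyshev's inequality, a session contains irregular arrivals with probability $O(QR^4/T)=e^{-R+o(R)}$. By the Cauchy--Schwarz inequality, the fraction of messages lost in this way is at most $e^{-R/2+o(R)}$. The fraction discarded at the ends of sessions is $O(1/Q)$. Together with the bound on disagreement, this proves (b).

At most $(\lambda_j+o(1))T$ class-$j$ messages are in their first round, and at most $2\Lambda_jT(p_j+1)$ are in later rounds. These are the scheduled messages. The mean number waiting for the next round is at most $\lambda_jT$. For large $R$ the sum of the three is at most
\[
(p_jf_j+f_j+2w_j+o(1))\frac{RT}{\ln M_j}\le(p_jf_j+4)\frac{\tau e^R}{R\ln M_j}\le\frac{\beta_je^R}{R}.
\]
This proves (a), and completes the proof of Theorem~\ref{th:inner}. \qed

\section{An Outer Bound for All Policies}\label{sec:outer}
We transform each output so that it becomes exactly Gaussian. The total input must be strongly correlated with this variable, while each message can supply correlation only by revealing information about itself. Charging correlation to information is the principle of dependence balance~\cite{HW,SGK}. Monotone transport to a Gaussian is used for entropy inequalities in~\cite{Ri}, and the contraction property used below is familiar from Gaussian isoperimetry~\cite{BL}. To account for the feedback rate, we condition on the feedback and on noisy copies of the transformed outputs, in place of the outputs themselves.

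Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $H_2$ be the binary entropy function. In this section $h(\cdot)$ denotes differential entropy.

\begin{lemma}\label{lem:sinh}
Let $Y=S+Z$, where $S$ is real with finite variance and $Z\sim N(0,1)$ is independent of $S$. Put $g(y)=\Phi^{-1}(\Pr(Y\le y))$. Then $\xi=g(Y)$ is standard Gaussian, and
\[
\E[S\xi]\ge2\sinh\big(h(Y)-h(Z)\big).
\]
\end{lemma}

\begin{theorem}\label{th:outer}
Consider any load $R>0$ and any policy with all $K_j<\infty$ and all $\varepsilon_j\le1/2$. Put
\[
R'=R-\sum_j\lambda_j\big(H_2(\varepsilon_j)+\varepsilon_j\ln M_j\big).
\]
For every $0<\eta<1$ there are numbers $I_j\in[0,w_jR]$ with $\sum_jI_j\le R_f+\ln(1/\eta)$ such that
\[
2\sqrt{1-\eta}\,\sinh(R'/2)\le\sum_j\sqrt{\Gamma_jK_jI_j}.
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sinh}]
The map $g$ is a smooth increasing bijection, $\xi$ is standard Gaussian, and $Y$ has density $\varphi(g)g'$. The function $\varphi\circ\Phi^{-1}$ is concave, so
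\[
\varphi(g(y))g'(y)=\E\,\varphi(y-S)\le(\varphi\circ\Phi^{-1})\big(\E\,\Phi(y-S)\big)=\varphi(g(y)).
\]
Thus $D=-\ln g'(Y)\ge0$. The formula for the density also gives $\E D=h(Y)-h(Z)$. By Gaussian integration by parts, $\E[Z\xi]=\E g'(Y)=\E e^{-D}$ and $\E[Y\xi]=\E(g^{-1})'(\xi)=\E e^{D}$. The second identity is justified by Tonelli's theorem, since $g^{-1}$ is increasing. Hence $\E[S\xi]=2\E\sinh D$. Now use the convexity of $\sinh$ on $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outer}]
Fix $n$, and let $\mathbf{W}$ collect the values of the messages that arrive in the first $n$ slots. Information quantities are computed for each value of $U$ and then averaged. Take real and imaginary parts and multiply by $\sqrt2$. This gives $2n$ real uses $Y_k=\sum_mX_{m,k}+Z_k$ with standard Gaussian noise. Let $Z'_1,\dots,Z'_{2n}$ be further independent standard Gaussians.

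We define $\cF_k$, $\xi_k$ and $\zeta_k$ recursively. Let $\cF_k$ be generated by $U$, the feedback sent before use $k$, and $\zeta_1,\dots,\zeta_{k-1}$. Apply Lemma~\ref{lem:sinh} to the conditional law of $Y_k$ given $\cF_k$ to obtain $\xi_k$, and put
\[
\zeta_k=\sqrt{1-\eta}\,\xi_k+\sqrt\eta\,Z'_k .
\]
Given $\cF_k$, the variable $\zeta_k$ is standard Gaussian and $X_{m,k}$ is a function of $W_m$.

Let $i_{m,k}$ be the mutual information of $W_m$ and $\zeta_k$ under the conditional law given $\cF_k$. A law with mean $a$ has divergence at least $a^2/2$ from $N(0,1)$. So $\E[\zeta_k|W_m,\cF_k]$ has conditional second moment at most $2i_{m,k}$, and
\[
\sqrt{1-\eta}\;\E[X_{m,k}\xi_k|\cF_k]=\E[X_{m,k}\zeta_k|\cF_k]\le\sqrt{2\,\E[X_{m,k}^2|\cF_k]\,i_{m,k}}.
\]
Define
\[
P_j(n)=\frac1{2n}\E\sum_k\sum_{m\text{ of class }j}X_{m,k}^2,\qquad
I_j(n)=\frac1n\E\sum_k\sum_{m\text{ of class }j}i_{m,k},
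\]
and $\bar I(n)=n^{-1}\sum_k\big(h(Y_k|\cF_k)-h(Z_k)\big)$. Sum the preceding inequality over $m$ and $k$, and take expectations. Apply Lemma~\ref{lem:sinh} and Jensen's inequality on the left, and the Cauchy--Schwarz inequality within each class on the right. This gives
\begin{equation}\label{eq:main}
2\sqrt{1-\eta}\,\sinh(\bar I(n)/2)\le\sum_j\sqrt{P_j(n)I_j(n)}.
\end{equation}

We bound the three quantities in turn. First, $\limsup_nP_j(n)\le\Gamma_jK_j$ by \eqref{eq:power}.

Second, by the chain rule, $\E[\sum_ki_{m,k}|U]$ is at most the information that $\cF_{2n+1}$ carries about $W_m$ at the given $U$. This is at most $\ln M_j$, so $I_j(n)\le w_jR$. Since the message values are independent, we also have
\[
n\sum_jI_j(n)\le I(\mathbf{W};\cF_{2n+1}|U)\le\sum_{t\le n}\ln O_t+\sum_kI(\mathbf{W};\zeta_k|\cF_k).
\]
Each of the $2n$ terms of the last sum is at most $h(Z'_k)-h(\sqrt\eta Z'_k)=\frac12\ln(1/\eta)$. Hence $\limsup_n\sum_jI_j(n)\le R_f+\ln(1/\eta)$.

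Third, $\cF_k$ is determined by $U$, $Z'$ and $Y^{k-1}$. Therefore
\[
I(\mathbf{W};Y^{2n}|U)=\sum_k\big(h(Y_k|Y^{k-1},U,Z')-h(Z_k)\big)\le n\bar I(n).
\]
Apply Fano's inequality to each message, and use the concavity of $H_2$ within each class. This gives $\liminf_n\bar I(n)\ge R'$. The theorem follows from \eqref{eq:main} along a subsequence on which the $I_j(n)$ converge.
\end{proof}

The inner and outer bounds now give the following three results, for arbitrary fixed $M_j\ge2$, $\Gamma_j>0$ and $w_j>0$.

\begin{corollary}\label{cor:region}
For $0<r\le\infty$,
\[
\mathcal{R}(r)=\{\beta\in[0,\infty)^J:\Psi_r(\beta)\ge1\}.
\]
As $R\to\infty$, the infimum of $\sum_jN_j$ over reliable policies with $R_f\le rR$ is $(1+o(1))e^R/(\gamma(r)R)$. The least mean delay is this quantity divided by $\sum_j\lambda_j$.
\end{corollary}

\begin{corollary}\label{cor:threshold}
For $0<r\le\infty$, as $\K\to\infty$,
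\[
R^*(\K,r)=\ln\big(\gamma(r)\,\K\ln\K\big)+o(1).
\]
\end{corollary}

\begin{corollary}[Capacity Interpretation]\label{cor:cap}
Let all $\Gamma_j=\Gamma$, and let $r\ge1$. Let $C_{\K}$ be the sum capacity of the complex Gaussian multi-access channel with $\K$ users of SNR $\Gamma$ and perfect output feedback. Then $R^*(\K,r)-C_{\K}\to0$ as $\K\to\infty$.
\end{corollary}

\begin{proof}[Proof of Corollaries~\ref{cor:region} and~\ref{cor:threshold}]
For a reliable policy, $R'\ge R-O((\ln R)/R)$. Take $\eta=1/R$ in Theorem~\ref{th:outer}. The vector $(I_j/R)$, divided by a factor $1+o(1)$, then lies in $\mathcal{A}_r$. Hence, uniformly over reliable stable policies with $R_f\le rR$,
\begin{equation}\label{eq:limit}
\Psi_r\big(Re^{-R}K_1,\dots,Re^{-R}K_J\big)\ge1-o(1).
\end{equation}
Since $K_j\le N_j$, every $\beta\in\mathcal{R}(r)$ has $\Psi_r(\beta)\ge1$. Conversely, if $\Psi_r(\beta)\ge1$, then Theorem~\ref{th:inner} applies after adding any $a>0$ to each coordinate of $\beta$. Letting $a\to0$ slowly with $R$ shows that $\beta\in\mathcal{R}(r)$.

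By the Cauchy--Schwarz inequality, $\Psi_r(\beta)^2\le\gamma(r)\sum_j\beta_j$. If $f$ attains $\gamma(r)$, then $\beta_j=\Gamma_jf_j/\gamma(r)^2$ has $\Psi_r(\beta)=1$ and $\sum_j\beta_j=1/\gamma(r)$. With \eqref{eq:limit}, this gives the least backlog.

Likewise, \eqref{eq:limit} forces $\K\ge\sum_jK_j\ge(1-o(1))e^R/(\gamma(r)R)$. For any fixed $a>0$ and all large $R$, Theorem~\ref{th:inner}(a) shows that $\K\ge(1+a)e^R/(\gamma(r)R)$ suffices. So $e^{R^*}/R^*=(1+o(1))\gamma(r)\K$, which gives Corollary~\ref{cor:threshold}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
By~\cite{Kr,SGK}, $C_{\K}=\ln(1+\K\Gamma\lambda^*)$ for a number $\lambda^*\in[1,\K]$. By~\cite[Eq.~(12)]{Kr2}, this number satisfies
\[
\frac{\K C_{\K}}{\K+C_{\K}}<\lambda^*\le\Big(1+\frac1{\K\Gamma\lambda^*}\Big)C_{\K}.
\]
Since $C_{\K}=\Theta(\ln\K)$, we get $\lambda^*=(1+o(1))C_{\K}$, and so $C_{\K}=\ln(\Gamma\K\ln\K)+o(1)$. Finally, $\gamma(r)=\Gamma$.
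\end{proof}

For $r\ge1$ we have $\gamma(r)=\sum_jw_j\Gamma_j$. The fading distribution, which drops out of the limiting threshold in~\cite{SM}, thus enters the optimal threshold only through its load-weighted mean. For $r<1$, the maximum defining $\gamma(r)$ in \eqref{eq:defs} assigns the feedback to the classes in decreasing order of received power. In neither case does the limiting threshold depend on the alphabet sizes.

\end{document}
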